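# Order-optimal staggered meshes for the transfer functions of a linearised high pressure pipeline

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines, up to constant factors, how far the finite difference model of a linearised gas pipeline can be improved by moving its nodes. We consider the three-point scheme on an arbitrary staggered mesh of the pipe, with fixed positive damping, normalised bandwidth $W\ge1$ and a sufficiently small relative error $\varepsilon=e^{-\Lambda}$. The least number of sections that reproduces the transfer function from one end to the other is of order

$$\left(W\Lambda+\frac{\Lambda^2}{\log^2(e+\Lambda/W)}\right)^{3/2}.$$

On a fixed band, the best error with $N$ sections is therefore $\exp(-\Theta(N^{1/3}\log N))$. The meshes constructed reproduce three of the four entries of the transfer matrix. If all four are required, the least number of sections is of order $W^{3/2}\varepsilon^{-1/2}$, which the uniform mesh attains.

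## 1 Introduction

Lopes dos Santos et al. [1] obtained the transfer functions $G_{ik}$ of a linearised pipeline from a finite difference model with $N$ equal sections. They observed that their product for the intake function $G_{11}$ converges quickly, whereas the product for the end-to-end function $G_{21}$ converges slowly. We ask how much can be gained by choosing the best possible mesh.

The model of [1] has an error of order $1/N$. Halving its two end cells gives order $W^3/N^2$, the familiar dispersion error of uniform meshes [2]; see also [3]. For the impedance at one end, Druskin and Knizhnerman [4] and Druskin and Moskow [5] showed that special steps give exponential convergence. Exponential convergence at both ends has been obtained with elements of complex length [6]. For real meshes we know of no earlier rate better than second order for $G_{21}$, and of no lower bound for it that covers all meshes.

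Write

$$\Lambda=\log\frac1\varepsilon,\qquad b=\frac{\Lambda}{\log(e+\Lambda/W)},\qquad \tau=W\Lambda+b^2. \tag{1}$$

We prove the following for three-point schemes on staggered meshes that fill the pipe. The results are uniform in $W\ge1$ and $0<\varepsilon\le\varepsilon_0$. The constants and $\varepsilon_0$ depend only on the normalised damping, which is assumed positive.

| Entries reproduced | Order of the least $N$ | Best error on a fixed band |
|---|---|---|
| $G_{21}$ alone, or $G_{11},G_{12},G_{21}$ | $\tau^{3/2}$ | $\exp(-\Theta(N^{1/3}\log N))$ |
| all four | $W^{3/2}\varepsilon^{-1/2}$ | $\Theta(N^{-2})$ |

Thus a three-point scheme can converge faster than every power of $N$ across the pipe, but no mesh avoids the factor $W^{3/2}$. The first row is proved in Theorem 2 and Corollaries 1 and 2. The second row, proved in Theorems 3 and 4, is a quantitative frequency domain counterpart of the Sheng–Suzuki order barrier for splittings with positive steps [7, 8].

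The lower bounds start from an integral identity of Bode–Fano type [9]. The construction combines a multiple reflection series, as in [10], with superoscillating kernels in the sense of [11].

## 2 State-space model on a staggered mesh

The linearised model of [1], for pressure $p$ and mass flow $q$, is

$$\frac{\partial q}{\partial t}=-\mathcal A\frac{\partial p}{\partial\ell}-2\alpha q,\qquad \frac{\partial p}{\partial t}=-\frac{c^2}{\mathcal A}\frac{\partial q}{\partial \ell},\qquad 0<\ell<L.$$

We measure length in units of $L$ and time in units of $T_d=L/c$, and replace $q$ by $cq/\mathcal A$. The only remaining parameter is $a=\alpha T_d>0$. A physical bandwidth $\Omega$ becomes $W=\Omega T_d$.

A *mesh with $N$ sections* consists of pressure nodes $\ell_i$ and flow nodes $\hat\ell_i$ such that

$$0=\ell_0<\hat\ell_1<\ell_1<\dots<\hat\ell_N<\ell_N=1.$$

Put $\hat\ell_0=0$, $\hat\ell_{N+1}=1$, $h_i=\ell_i-\ell_{i-1}$ and $\hat h_i=\hat\ell_{i+1}-\hat\ell_i$. The discrete model is

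$$\begin{aligned} h_i(\dot q_i+2aq_i)&=p_{i-1}-p_i, && i=1,\dots,N,\\ \hat h_i\,\dot p_i&=q_i-q_{i+1}, && i=0,\dots,N,\end{aligned} \tag{2}$$

with inputs $q_0,q_{N+1}$ and outputs $p_0,p_N$. The model of [1] is (2) on the uniform mesh, with $\hat h_0$ and $\hat h_N$ doubled.

For $\operatorname{Re}s\ge0$ let $w=w(s)=\sqrt{s}\sqrt{s+2a}$, and define

$$X(z)=\begin{bmatrix}1&z\\0&1\end{bmatrix},\quad Y(z)=\begin{bmatrix}1&0\\z&1\end{bmatrix},\quad \sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad J=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

The Laplace transform of (2) gives $(P_0,\frac wsQ_0)^T=M(w)\,(P_N,\frac wsQ_{N+1})^T$, with the chain matrix

$$M(w)=Y(\hat h_0w)X(h_1w)Y(\hat h_1w)\cdots X(h_Nw)Y(\hat h_Nw).$$

Since $\det M=1$, the transfer matrix of (2) is

$$G^N(s)=\frac{w}{sM_{21}}\begin{bmatrix}M_{11}&-1\\1&-M_{22}\end{bmatrix}. \tag{3}$$

The exact transfer matrix $G$ is obtained by putting $e^{w\sigma}$ in place of $M$:

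$$G_{11}=-G_{22}=\frac{w\cosh w}{s\sinh w},\qquad G_{21}=-G_{12}=\frac{w}{s\sinh w}.$$

These are the infinite products of [1]. Given $W$ and $\varepsilon$, we say that the mesh *reproduces* $G_{ik}$ if

$$\left|\frac{G^N_{ik}(j\omega)}{G_{ik}(j\omega)}-1\right|\le\varepsilon\qquad\text{for }0<|\omega|\le W.$$

Below, $C,C_0,C_1,\dots$ are absolute constants. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $a$.

For $\operatorname{Re}s\ge0$ and $s\ne0$ we have $\operatorname{Re}w>0$ and $|s|\le|w|\le|s|+a$. On the axis $s=j\omega$, the quantity $2(\operatorname{Re}w)^2=|\omega|\sqrt{\omega^2+4a^2}-\omega^2$ increases from $0$ to $2a^2$ with $|\omega|$. Hence, on this axis,

$$0\le\operatorname{Re}w\le a,\qquad |\cosh w|\gtrsim1,\qquad |\sinh w|\gtrsim\min(1,|w|). \tag{4}$$

## 3 Spectral analysis of the chain matrix

Consider

$$E=\tfrac12(M_{11}+M_{12}+M_{21}+M_{22}).$$

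This is a polynomial of degree $d=2N+1$ with nonnegative coefficients and $E(0)=1$. Both families of steps add up to one, so $E'(0)=1$.

**Lemma 1.** *If $\operatorname{Re}w\ge0$, then $|E(w)|\ge1$ and $|M_{21}(w)|\le2|E(w)|$.*

**Proof:** For $h>0$, multiplying a vector $(v_1,v_2)^T$ by $X(hw)$ or $Y(hw)$ does not decrease $\operatorname{Re}(v_1\bar v_2)$. The vector $v=M(1,1)^T$ therefore has $\operatorname{Re}(v_1\bar v_2)\ge1$. Since $2E=v_1+v_2$, we obtain

$$|2E|^2\ge4\operatorname{Re}(v_1\bar v_2)\ge4,\qquad |2E|\ge|v_2|=|M_{21}+M_{22}|.$$

The same argument applied to $M^T(0,1)^T$ gives $\operatorname{Re}(M_{21}\overline{M_{22}})\ge0$. Hence $|M_{21}+M_{22}|\ge|M_{21}|$. $\square$

For the exact pipeline $E=e^w$. We measure the dispersion of the mesh by

$$\Delta(w)=w-\log E(w),\qquad \operatorname{Re}w\ge0,\qquad \Delta(0)=0.$$

**Theorem 1.** *For every mesh there is a probability measure $\nu$ on $(0,\infty)$ such that*

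$$\Delta(w)=w^3\int\frac{d\nu(\xi)}{\xi^2+w^2},\qquad \operatorname{Re}w>0. \tag{5}$$

*Moreover,*

$$\Delta(x)\ge\frac{x^3}{72d^2}\qquad\text{for }0<x\le6d. \tag{6}$$

*The equation $\Delta(x_0)=3$ has exactly one positive solution, and $3\le x_0\le6d^{2/3}$.*

**Proof:** The real polynomial $E$ has no zeros in the closed right half-plane. The Poisson formula gives

$$\log E(w)=\int\frac{w\,\xi^2}{\xi^2+w^2}\,d\nu(\xi),\qquad d\nu=\frac2\pi\frac{\log|E(j\xi)|}{\xi^2}\,d\xi .$$

By Lemma 1, $\nu\ge0$. Dividing by $w$ and letting $w\downarrow0$ shows that its mass is $E'(0)=1$. This proves (5).

On the positive axis, (5) shows that $\Delta$ is strictly increasing, that $\Delta(x)/x^3$ is decreasing, and that $0\le\Delta(x)\le x$. In particular $E(x)\le e^x$. As the coefficients of $E$ are nonnegative,

$$E(6d)\le6^dE(d)\le(6e)^d\le e^{3d}.$$

Thus $\Delta(6d)\ge3d$, and (6) follows by monotonicity. Finally, $\Delta(3)\le3\le\Delta(6d^{2/3})$. $\square$

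## 4 Lower bounds on the number of sections

### 4.1 Transfer function $G_{21}$

The point $x_0$ is at most of order $N^{2/3}$. We show that accuracy on the band forces it to be at least of order $\tau$. Define

$$\Psi(w)=2e^{-w}\big(M_{21}(w)-\sinh w\big)=2e^{-w}M_{21}(w)-1+e^{-2w}.$$

**Lemma 2.** *There is an absolute constant $\lambda_0$ with the following property. If $r>0$, $\lambda\ge\lambda_0$ and $|\Psi(w(j\omega))|\le e^{-\lambda}$ for $|\omega|\le r$, then $x_0\ge\lambda r/\lambda_0$.*

**Proof:** Lemma 1 gives $|2e^{-w}M_{21}|\le4e^{-\operatorname{Re}\Delta}$. In particular,

$$|\Psi(x_0)|\ge1-4e^{-3}-e^{-6}>\tfrac12.$$

The function

$$u(w)=\operatorname{Re}\int_0^{4x_0}\frac{w\,\xi^2}{\xi^2+w^2}\,d\nu(\xi)$$

is harmonic and nonnegative for $\operatorname{Re}w>0$, and $u(x_0)\le16\Delta(x_0)=48$.

Let $\operatorname{Re}w>0$ and $|w|\le2x_0$, and split the integral (5) at $\xi=4x_0$. Since

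$$-\frac{w^3}{\xi^2+w^2}=\frac{w\,\xi^2}{\xi^2+w^2}-w,$$

the lower part contributes at most $u(w)$ to $-\operatorname{Re}\Delta(w)$. In the upper part $|\xi^2+w^2|\ge\frac{12}{17}(\xi^2+x_0^2)$, so its modulus is at most $8\cdot\frac{17}{12}\Delta(x_0)=34$. Consequently $|\Psi|\le4e^{u+34}+2\le e^{u+36}$. The function

$$v=u+36-\log|\Psi|$$

is therefore nonnegative and superharmonic on this half-disc, and $v(x_0)\le85$.

Choose $s_0\in(0,x_0]$ with $w(s_0)=x_0$. The map $w(s)$ sends the half-disc $\{\operatorname{Re}s>0,\ |s|<2s_0\}$ into the preceding one. On the part of its diameter where $|\omega|\le r$, the lower limits of $v(w(s))$ are at least $\lambda$. That part has harmonic measure at least $C^{-1}\min(1,r/s_0)$ at $s_0$. Hence

$$\lambda\min(1,r/s_0)\le85C.$$

Take $\lambda_0=86C$. Then the minimum must equal $r/s_0$, and $x_0\ge s_0\ge\lambda r/\lambda_0$. $\square$

**Theorem 2.** *Let $W\ge1$, and let $\varepsilon$ be below a suitable absolute constant. Every mesh that reproduces $G_{21}$ has $N\gtrsim\tau^{3/2}$.*

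**Proof:** By Theorem 1, it is enough to show that $x_0\gtrsim W\Lambda$ and $x_0\gtrsim b^2$.

By (3), $|M_{21}/\sinh w-1|\le2\varepsilon$ on the band. There $|\Psi|\le4\varepsilon\le e^{-\Lambda/2}$, and Lemma 2 gives $x_0\gtrsim W\Lambda$.

For the second estimate, put $\delta=1/\max(12+4a,\,2\lambda_0)$ and $r=\delta b$. If $r\le W$, then $b^2\le W\Lambda/\delta$ and we are done. Assume therefore that $R=r/W>1$.

The function $F(s)=(M_{21}(w)-\sinh w)/w$ is even in $w$, hence entire in $s$. On the band, $|F|\le2\varepsilon e^a$. The Taylor coefficients of $M_{21}$ and $\sinh$ are nonnegative, and $M_{21}(x)\le2e^x$ for $x>0$. It follows that $|F|\le3e^{\max(1,|w|)}$ everywhere.

Substitute $s=jW(z+1/z)/2$. The circle $|z|=1$ corresponds to the band. On $|z|=eR$ we have $|s|\le er$, so $|F|\le3e^{er+a}$. Also,

$$\log(eR)\le\log(e+\Lambda/W)=\Lambda/b.$$

Hadamard's three-circle theorem gives, on $|z|=R$,

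$$\log|F|\le-\frac{\Lambda}{\log(eR)}+er+a+\log3\le-b+er+a+\log 3 .$$

By the maximum principle this holds inside the corresponding ellipse, which contains $j[-r/2,r/2]$. On that segment $|\Psi|\le2|w||F|\le2e^{r+a}|F|$. Since $r>1$,

$$\log|\Psi|\le-b+(6+2a)r\le-b/2.$$

As $b/2=r/(2\delta)\ge\lambda_0$, Lemma 2 gives $x_0\gtrsim br\gtrsim b^2$. $\square$

### 4.2 The full transfer matrix

**Theorem 3.** *Let $W\ge1$ and $\varepsilon\le\varepsilon_0(a)$. Every mesh that reproduces all four entries of $G$ has $N\gtrsim W^{3/2}\varepsilon^{-1/2}$.*

**Proof:** By (3) and (4), on the band $M_{11}$ and $M_{22}$ equal $\cosh w+O(\varepsilon)$, and $M_{21}=(1+O(\varepsilon))\sinh w$. Where $|w|\ge1/2$, it follows that

$$M_{12}=\frac{M_{11}M_{22}-1}{M_{21}}=\sinh w+O(\varepsilon),$$

and hence $e^{-\Delta}=1+O(\varepsilon)$.

Where $|w|\le1/2$, we have $|E-1|\le e^{1/2}-1<1$, so $|\operatorname{Im}\Delta|<\pi$. By continuity, $\Delta=O(\varepsilon)$ on the whole part of the band where $|w|\ge1/2$. This part contains $s\in j[W/2,W]$.

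By (5), the function $H(s)=\Delta(w)/w^2$ has positive real part for $\operatorname{Re}s\ge0$, $s\neq 0$. Therefore $\operatorname{Re}H^{-1/2}$ is positive and harmonic in the right half-plane. On $j[W/2,W]$ it satisfies

$$\operatorname{Re}H^{-1/2}\ge|2H|^{-1/2}\gtrsim W\varepsilon^{-1/2}.$$

The harmonic measure of this segment at $s=W$ is an absolute constant. Thus $H(W)\lesssim\varepsilon/W^2$. Since $W\le w(W)\le W+a$,

$$\Delta(W)\le\Delta(w(W))\lesssim\varepsilon.$$

For small $\varepsilon_0$ this implies $W<x_0\le6d$. Then (6) gives $W^3/d^2\lesssim\varepsilon$. $\square$

**Remark 1.** Sections 3 and 4 do not use the interlacing of the nodes. They apply to (2) with any positive steps satisfying $\sum h_i=\sum\hat h_i=1$.

## 5 Meshes that attain the bounds

Let $t_i$ be the midpoint of $I_i=[\ell_{i-1},\ell_i]$, and write $\hat\ell_i=t_i+\theta_ih_i$ with $|\theta_i|<1/2$. Then $M=T_1\cdots T_N$, where, with $z=h_iw$ and $\theta=\theta_i$,

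$$T_i=Y\big((\tfrac12+\theta)z\big)X(z)Y\big((\tfrac12-\theta)z\big)=\begin{bmatrix}1+(\frac12-\theta)z^2&z\\ z+(\frac14-\theta^2)z^3&1+(\frac12+\theta)z^2\end{bmatrix}. \tag{7}$$

We first record the classical estimate for the uniform mesh, which shows that Theorem 3 is sharp.

**Theorem 4.** *Let $W\ge1$ and $\varepsilon\le1$. The mesh $h_i=1/N$, $\theta_i=0$ reproduces all four entries once $N$ exceeds $W^{3/2}\varepsilon^{-1/2}$ times a constant depending on $a$.*

**Proof:** Put $\gamma=2N\operatorname{arsinh}(w/2N)$. Taking the $N$th power of (7) gives

$$M_{11}=M_{22}=\cosh\gamma,\qquad M_{21}=\sqrt{1+w^2/4N^2}\,\sinh\gamma.$$

For $|w|\le N$ we have $\gamma=w+O(|w|^3/N^2)$. By (3) and (4), all relative errors are $O(W^3/N^2)$. $\square$

To attain Theorem 2 we displace the flow nodes. Each displacement creates a small reflection, and these reflections will be arranged to cancel the dispersion. For $\rho\ge1$ put

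$$\zeta=\frac w\rho,\qquad g(t)=1+\frac{\rho}{\big(1+\rho\operatorname{dist}(t,\mathbb Z)\big)^2}.$$

With convolution taken on $\mathbb R/\mathbb Z$,

$$1\le g\le2\rho,\qquad \int_0^1g\le3,\qquad g(t')\le4g(t)\ \text{ if }|t-t'|\le\frac1\rho,\qquad g*g\le24g. \tag{8}$$

For the last inequality, one of $t'$ and $t-t'$ is at least half as far from $\mathbb Z$ as $t$ is. At that point $g$ is at most $4g(t)$.

The next lemma, proved in Appendix A, replaces powers of $w$ by averages of delays.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $W\ge1$, $\Lambda\ge1$ and $\rho=C_0\tau$. Then there are real functions $\phi_0,\phi_1,\dots$, vanishing outside $[0,1/2]$, such that $|\phi_k|\le Cg$ and*

$$\left|\int\phi_k(y)e^{-2wy}\,dy-\zeta^k\right|\le e^{-\Lambda}\qquad\text{for }|w|\le W,\ k\ge0.$$

**Theorem 5.** *Let $W\ge1$ and $\Lambda\ge1$. For every $N\ge C\tau^{3/2}$ there is a mesh with $N$ sections such that, for all complex $|w|\le W$,*

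$$\max\big(|M_{11}-\cosh w|,\ |M_{21}-\sinh w|\big)\le e^{-\Lambda}\min(1,|w|)\,e^{|\operatorname{Re}w|}.$$

**Proof:** Take $\rho$ from Lemma 3 and put $\eta=\rho^3/N^2$. We shall choose an absolute constant $K\ge1$, and afterwards require $\eta$ to be below a small absolute constant. This requirement is the hypothesis on $N$. The constants $C$ below do not depend on $K$.

*Step 1: the pressure nodes.* Choose the $\ell_i$ so that all $I_i$ carry equal shares of $\int_0^1g^{-1/2}$. By (8) and Jensen's inequality, this integral lies in $[3^{-1/2},1]$. Hence $h_i\le\sqrt{2\rho}/N$, that is,

$$\rho h_i\le\sqrt{2\eta}\le1.$$

It follows that $g$ varies by a factor of at most $4$ on $I_i$, and that $N^2h_i^2$ is comparable with $g(t_i)$. Writing $g_i=\int_{I_i}g$, we obtain

$$C^{-1}\eta g_i\le(\rho h_i)^3\le C\eta g_i. \tag{9}$$

*Step 2: the flow nodes.* Let $\mathcal F$ be the set of real $f\in L^2(0,1)$ with $|f|\le K\eta g$. For $f\in\mathcal F$ define

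$$\theta_i=\frac1{(\rho h_i)^2}\int_{I_i}f.$$

By (9), $|\theta_i|\le CK\rho h_i\le CK\sqrt{2\eta}\le1/4$. Every $f\in\mathcal F$ therefore defines a mesh.

*Step 3: expansion in reflections.* By (7), $T_i=e^{z\sigma}-\theta_iz^2J+O(z^3)$. Since $J\sigma=-\sigma J$, we can write

$$T_i=e^{z\sigma/2}(I+V_i)e^{z\sigma/2},\qquad V_i=-\theta_iz^2J+z^3U(z,\theta_i).$$

Here $U$ is a fixed matrix function with real coefficients, entire in $z$ and polynomial in $\theta$.

Substitute $z=\rho h_i\zeta$. For a power series in $\zeta$, let $\|\cdot\|$ be the sum of the operator norms of its coefficients. This norm is submultiplicative, and (9) gives

$$\|z^3U(z,\theta_i)\|\le C\eta g_i,\qquad \|V_i\|\le CK\eta g_i. \tag{10}$$

Multiplying out $T_1\cdots T_N$ yields

$$M=e^{w\sigma}+\sum_{n\ge1}\ \sum_{i_1<\dots<i_n}e^{wt_{i_1}\sigma}\,V_{i_1}\,e^{w(t_{i_2}-t_{i_1})\sigma}\cdots V_{i_n}\,e^{w(1-t_{i_n})\sigma}.$$

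Multiply by $(1,1)$ on the left and by $(1,0)^T$ on the right, to obtain $M_{11}+M_{21}$. Split each exponential as

$$e^{wt\sigma}=e^{wt}\Pi_++e^{-wt}\Pi_-,\qquad \Pi_\pm=\tfrac12(I\pm\sigma).$$

Each resulting term assigns a sign to the $n+1$ intervals between $0,t_{i_1},\dots,t_{i_n},1$. The first sign is $+$, because $(1,1)\Pi_-=0$. The term equals $e^{w(2t-1)}$ times a real power series in $\zeta$, where $t\in[0,1]$ is the total length of the intervals with sign $+$. This series is divisible by $\zeta^2$ and has norm at most $\sqrt2\prod_l\|V_{i_l}\|$. Furthermore,

$$t\equiv\sum_{l=1}^nm_lt_{i_l}\pmod 1,\qquad m_l\in\{-1,0,1\}, \tag{11}$$

where $m_l$ is half the difference of the signs before and after $t_{i_l}$. Different sign patterns give different vectors $(m_l)$.

In the terms with $n=1$, the part $-\theta_iz^2J$ of $V_i$ contributes $-\zeta^2e^{w(2t_i-1)}\int_{I_i}f$. We may therefore write

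$$M_{11}+M_{21}-e^w=\zeta^2\left(\mathcal R(w)-\int_0^1f(t)e^{w(2t-1)}\,dt\right), \tag{12}$$

where $\mathcal R$ collects the remaining terms and the error made in replacing $t_i$ by $t$.

*Step 4: size of the remainder.* We claim that

$$\mathcal R(w)=\sum_{k\ge0}\zeta^k\int_{[0,1]}e^{w(2t-1)}\,d\mu_k(t),$$

where the real measures $\mu_k$ satisfy

$$\sum_k|\mu_k|*g\le\kappa g,\qquad \kappa=C\big(\eta+K\eta^{3/2}+K^2\eta^2\big). \tag{13}$$

To see this, consider the measure $\chi=\sum_ig_i(\delta_{-t_i}+\delta_0+\delta_{t_i})$ on $\mathbb R/\mathbb Z$. By (8),

$$\chi*g\le8\,g*g+3g\le195g.$$

There are three contributions to $\sum_k|\mu_k|$.

1. By (10) and (11), the terms with $n=1$ containing $z^3U$ contribute at most $C\eta\chi$. This gives the first term of $\kappa$.

2. For the replacement of $t_i$ by $t$, use
$$e^{w(2t-1)}-e^{w(2t_i-1)}=2\rho\zeta\int_{t_i}^te^{w(2t'-1)}\,dt'.$$
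This adds to $\mu_1$ a density that depends linearly on $f$. On $I_i$ it is bounded by $2\rho\int_{I_i}|f|\le CK\eta^{3/2}g$. This gives the second term.

3. By (10) and (11), the terms of order $n\ge2$ contribute at most $\sqrt2(CK\eta)^n\chi^{*n}$. Since $\chi^{*n}*g\le195^ng$, their sum gives the third term when $\eta$ is small.

This proves (13). Integrating it over a period also shows that $\sum_k|\mu_k|$ has mass at most $\kappa$.

*Step 5: cancellation of the remainder.* Define

$$\tilde f(t)=\sum_k\left(\int_{[1/2,1]}\phi_k(t'-t)\,d\mu_k(t')+(-1)^k\int_{[0,1/2)}\phi_k(t-t')\,d\mu_k(t')\right).$$

This function vanishes outside $[0,1]$. Apply Lemma 3 at $w$ to the first integral and at $-w$ to the second. For $|w|\le W$ we obtain

$$\left|\mathcal R(w)-\int_0^1\tilde f(t)e^{w(2t-1)}\,dt\right|\le\kappa\,e^{-\Lambda}e^{|\operatorname{Re}w|}. \tag{14}$$

By Lemma 3 and (13),

$$|\tilde f|\le C_1(\eta+K\eta^{3/2}+K^2\eta^2)\,g,$$

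where we may assume $C_1\ge1$. Take $K=2C_1$, and then $\eta$ so small that $\tilde f\in\mathcal F$ and $\kappa\le1$.

The set $\mathcal F$ is convex and weakly compact in $L^2(0,1)$. The map $f\mapsto\tilde f$ is the sum of a bounded linear operator and a polynomial in $\theta_1,\dots,\theta_N$ with coefficients in $L^2$. It is therefore weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point $f=\tilde f$. For the corresponding mesh, (12) and (14) yield

$$|M_{11}+M_{21}-e^w|\le|\zeta|^2e^{-\Lambda}e^{|\operatorname{Re}w|},\qquad |w|\le W.$$

Here $|\zeta|^2\le\min(1,|w|)$, because $\rho\ge W\ge1$. Since $M(-w)=JM(w)J$, the entry $M_{11}$ is even and $M_{21}$ is odd. Taking even and odd parts completes the proof. $\square$

**Corollary 1.** *Let $W\ge1$ and $\varepsilon\le1/e$. Whenever $N$ exceeds $\tau^{3/2}$ times a constant depending on $a$, some mesh with $N$ sections reproduces $G_{11}$, $G_{12}$ and $G_{21}$.*

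**Proof:** Apply Theorem 5 with $W+a$ in place of $W$, and with $\Lambda$ increased by a sufficiently large constant depending on $a$. By (1), this increases $\tau$ by at most a factor depending on $a$. The relative errors are then at most $\varepsilon$ by (3) and (4). $\square$

Reflecting the mesh gives the same statement with $G_{22}$ in place of $G_{11}$. The asymptotic case of a fixed band is as follows.

**Corollary 2.** *Fix $a>0$ and $W\ge1$. Let $\varepsilon_N$ be the infimum, over all meshes with $N$ sections, of the relative error in $G_{21}$ on the band. Then*

$$\log(1/\varepsilon_N)\asymp N^{1/3}\log N\qquad\text{as }N\to\infty.$$

*The same holds for the largest of the relative errors in $G_{11}$, $G_{12}$ and $G_{21}$.*

**Proof:** For fixed $W$ and $\Lambda\to\infty$, (1) gives $\tau^{3/2}\sim(\Lambda/\log\Lambda)^3$. This is comparable with $N$ exactly when $\Lambda\asymp N^{1/3}\log N$. Apply Theorem 2 and Corollary 1. $\square$

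## 6 Case study

The effect of displacing the flow nodes can already be seen with two sections. For $\ell_1=1/2$, $\hat\ell_1=y$ and $\hat\ell_2=1-y$,

$$M_{21}=w+y(1-y)w^3+\tfrac14y^2(1-2y)w^5.$$

The midpoint $y=1/4$ gives the cubic coefficient $3/16$. The choice $y=(1-1/\sqrt3)/2$ gives the exact value $1/6$. If all flow nodes stay at midpoints, no mesh achieves this: by (7), the cubic coefficient is then

$$\frac16+\frac1{12}\sum_ih_i^3\ \ge\ \frac16+\frac1{12N^2}.$$

The pipeline studied in [1] has $L=35$ km, $c=300$ m/s and $\alpha=0.0051\ \mathrm{s}^{-1}$, and its band extends to $1$ rad/s. Thus $a\approx0.6$ and $W\approx117$. Keeping $n$ quadratic factors of the product for $G_{21}$ multiplies the exact function by

$$\prod_{k>n}\left(1+\frac{w^2}{k^2\pi^2}\right)\approx\exp\frac{w^2}{\pi^2n}.$$

For $n=2000$ the modulus of this factor at the band edge is about $0.5$, which agrees with the slow convergence reported in [1]. Tightening the tolerance from $10^{-2}$ to $10^{-8}$ has the following effect on the three growth laws.

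| Model | Growth law | Factor by which it increases |
|---|---|---|
| Truncated product for $G_{21}$ | $W^2/\varepsilon$ | $10^6$ |
| Best mesh, four entries | $W^{3/2}\varepsilon^{-1/2}$ | $10^3$ |
| Best mesh, three entries | $\tau^{3/2}$ | about $9$ |

These figures compare growth laws and are not section counts, since we have not computed the constants. All results concern the boundary transfer functions of the linear model.

## Appendix A. Construction of the one-sided kernels

We prove Lemma 3. Write $\hat\psi(w)=\int\psi(y)e^{-wy}dy$. It is enough to find real functions $\psi_k$ on $[0,1]$ such that

$$|\psi_k(y)|\le1+\frac{C\rho}{(1+\rho y)^2},\qquad |\hat\psi_k(w)-\zeta^k|\le e^{-\Lambda}\quad\text{for }|w|\le W.$$

Then $\phi_k(y)=2\psi_k(2y)$ has the required properties. We begin with an intermediate result.

**Lemma 4.** *Let $r\ge1$, $\lambda\ge1$ and $\rho\ge C_2\lambda(r+\lambda)$, where $C_2$ is sufficiently large. There are real functions $\psi_k$ on $[0,1]$ such that $|\psi_k(y)|\le C\rho(1+\rho y)^{-2}$ and $|\hat\psi_k(w)-\zeta^k|\le e^{-\lambda}$ for $|w|\le r$ and $k\ge0$.*

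**Proof:** Fix a real $\beta\in C_c^\infty(1,2)$ with $\int\beta=1$ and $\int y\beta=\int y^2\beta=0$. For $\operatorname{Re}z\ge0$ we have $|\hat\beta(z)|\le Ce^{-\operatorname{Re}z}$, and $\hat\beta$ and its derivatives decay faster than every power of $|z|$. Hence

$$m(z)=1-\hat\beta(1/z)$$

is analytic in the right half-plane and smooth up to the imaginary axis, including at $0$. It is also analytic at infinity, where it is $O(z^{-3})$.

Thus $m$ and $zm$ belong to the Hardy space $H^2$. They and their first two derivatives are integrable on the axis. By the Paley–Wiener theorem and integration by parts, $m=\hat\phi$ for a real $C^1$ function $\phi$ which vanishes for $y\le0$ and satisfies $|\phi|+|\phi'|\le C(1+y)^{-2}$ for $y\ge0$.

Put $p=2r+\lambda+C_3$ and $\rho'=\rho/C_4$. The constant $C_2$ will be chosen after $C_3$ and $C_4$, and in particular so that $p\le\rho'$ and $r\le\rho/4$. Define

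$$\psi(y)=\rho'\phi(\rho'y)e^{-py},\qquad \Gamma(y)=\frac{\rho'}{(1+\rho'y)^2}.$$

Both $|\psi|$ and $|\psi'|/\rho'$ are at most $C\Gamma e^{-py}$. On the half-line, $\int\Gamma=1$ and $\Gamma*\Gamma\le8\Gamma$. If $C_4$ is large enough, then

$$\big|\psi*(\psi'/\rho)^{*k}\big|\le C\,\Gamma e^{-py}\qquad\text{for all }k\ge0.$$

Let $\psi_k$ be the restriction of this convolution to $[0,1]$. It satisfies the stated pointwise bound.

Before restriction, its transform is $\zeta^k\hat\psi^{k+1}$. For $|w|\le r$ we have $\operatorname{Re}\frac1{w+p}\ge\frac1{2p}$, so for large $C_2$,

$$|\hat\psi(w)-1|=\left|\hat\beta\Big(\frac{\rho'}{w+p}\Big)\right|\le Ce^{-\rho'/(2p)}\le\tfrac12e^{-\lambda}.$$

Since $|\zeta|\le1/4$,

$$|\zeta^k\hat\psi^{k+1}-\zeta^k|\le4^{-k}(k+1)2^k|\hat\psi-1|\le\tfrac12e^{-\lambda}.$$

The restriction changes the transform by at most $Ce^{-(p-r)}$, which is at most $\frac12e^{-\lambda}$ for large $C_3$. $\square$

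**Proof of Lemma 3:** If $\Lambda\le W$, apply Lemma 4 with $r=W$ and $\lambda=\Lambda$. This is allowed for large $C_0$, because $\lambda(r+\lambda)\le2\tau$.

Suppose now that $x=\Lambda/W>1$. Then $b\ge W/2$, and $n=\lceil4b\rceil$ satisfies $W<n\le6b$. Apply Lemma 4 with $r=n$ and $\lambda=5n$. This is allowed because $\lambda(r+\lambda)=30n^2\le C\tau$.

Put $e_k(w)=\hat\psi_k(w)-\zeta^k$. Cauchy's estimate gives $|e_k^{(i)}(0)|\le e^{-5n}$ for $0\le i<n$. Let $P_k$ be the real polynomial of degree less than $n$ with

$$\int_0^1P_k(y)(-y)^i\,dy=e_k^{(i)}(0),\qquad 0\le i<n.$$

The Legendre polynomial of degree $i$ on $[0,1]$ is bounded by $1$ and has squared norm $1/(2i+1)$. The absolute values of its coefficients add up to at most $6^i$. Expanding $P_k$ in these polynomials gives

$$\max_{[0,1]}|P_k|\le n^26^ne^{-5n}\le e^{-n}.$$

Replace $\psi_k$ by $\psi_k-P_k$ on $[0,1]$. The required pointwise bound holds. The new error has a zero of order at least $n$ at $w=0$ and is bounded by $2$ on $|w|\le n$. By the Schwarz lemma, it is at most $2(W/n)^n$ on $|w|\le W$.

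Finally, $n/W\ge4x/\log(e+x)\ge\sqrt{e+x}$. Hence

$$n\log(n/W)\ge2b\log(e+x)=2\Lambda,$$

and the error is at most $2e^{-2\Lambda}\le e^{-\Lambda}$. $\square$
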